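\documentclass[submission]{eptcs}
\providecommand{\event}{}

\usepackage{amsmath}
\usepackage{amsthm,amssymb,latexsym}

\newcommand{\proofrule}[3]{\displaystyle{\frac{#1}{#2}} \; #3}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\sys{\mathbf{M}}
\def\lin{\mathbf{M}^{\circ}}
\def\lang{\mathcal{L}}
\def\nat{\mathbb{N}}
\def\nxt{{\bigcirc}}
\def\lev{\mathsf{lev}}
\def\clorule{\textsf{clo}}
\def\cutrule{\textsf{cut}}
\def\indrule{\textsf{ind}}
\def\wkrule{\textsf{wk}}
\def\ev{\mathsf{F}}
\def\alw{\mathsf{G}}
\def\enc{\mathsf{enc}}
\def\dec{\mathsf{dec}}
\def\hd{\mathsf{head}}
\def\dat{\mathsf{data}}

\title{Cuts of bounded level in the mu-calculus with one variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Cuts of bounded level in the mu-calculus with one variable}
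\def\authorrunning{}

\begin{document}

\maketitle

\begin{abstract}
We ask how far cuts can be simplified inside the finitary system of Mints and Studer (with weakening) for the one-variable mu-calculus. Formulae are measured by their level, the nesting depth of fixed points. Over linear time, every valid sequent of level $k$ has a proof whose formulae have level at most $k$ and whose cut formulae have level at most $\min(k,3)$. This bound on cuts is optimal. In the system for arbitrary Kripke models no constant bound exists.
\end{abstract}

\section{Introduction}

The fragment of the modal $\mu$-calculus with a single fixed point variable contains $\mathsf{LTL}$, $\mathsf{CTL}$, and the logic of common knowledge. Mints and Studer~\cite{ms12} consider a finitary sequent system $\sys$ for it, which is the restriction of Kozen's axiomatization~\cite{koz83} to one variable. They eliminate its cuts by passing to an infinitary system. Their procedure is stratified by the \emph{level} of a formula, that is, the nesting depth of its fixed points: a proof whose formulae have level at most $k$ is treated with $k$ layers of Buchholz' $\Omega$-rule. The number $k$ is read off the proof, not off its endsequent. This raises the question of which levels are really needed. How far can the level of cuts be lowered without leaving $\sys$?

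Known results do not answer this question. Kozen's system is complete over Kripke models~\cite{wal00} and over linear time~\cite{kai95,dou17}, but the proofs pass through formulae that describe automata, with no bound on their variables or their nesting. Afshari and Kloibhofer~\cite{ak25} eliminate cuts for the alternation-free fragment, but in a cyclic system. For logics with one-variable, or \emph{flat}, fixed point connectives, Santocanale and Venema~\cite{sv10} prove that Kozen's axioms are complete if the connectives are untied, and they add further rules for the general case. Schr\"oder and Venema~\cite{sv18} obtain completeness in a coalgebraic setting that includes linear time, again under restrictions on the connectives. Enqvist~\cite{enq17} asks whether such restrictions can be dropped.

Here we settle the question about cuts for linear time. Let $\lin$ be the system $\sys$ with $\Box$ and $\Diamond$ identified, where both systems are taken with weakening. We show that $\lin$ is complete level by level: every valid sequent of level $k$ has a proof that only contains formulae of level at most $k$. There is no restriction on the shape of the fixed points, although the proof may use one-variable fixed points that do not occur in the endsequent. We then show that cuts of level $3$ suffice for all valid sequents, and that cuts of level $2$ do not. The system $\sys$ itself behaves differently. For every $k$, it proves a sequent of level $k+1$ that has no proof with cuts of level at most $k$. The upper bounds are obtained through completeness, not by local proof transformations. The lower bounds concern the induction rule as stated in~\cite{ms12}, which has a single side formula.

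The main step is to derive, in $\lin$ and at no cost in level, an induction rule for simultaneous fixed points. This is special to linear time, since over Kripke models one variable cannot even express them~\cite{bgl07}. We write the components one after the other into a single set of positions. Serial codings of this kind are classical, see Friedman's circuits with one feedback loop~\cite{fri66} and Thomas' normal form with one set quantifier~\cite{tho82}. In our setting there is no end of the word at which the coding could be anchored, the coding has to be monotone, and its correctness has to be provable by one-variable induction. As anchors we use markers in the sense of Krieger~\cite{kri82}, constructed by the ruling set technique of~\cite{aglp89}. The completeness proof then combines a subset construction, in the spirit of~\cite{sv10}, with the reachability argument of Kozen and Parikh~\cite{kp81}. The lower bounds combine an asymmetric interpretation of proofs with the Borel hierarchy. Regular tree properties of every finite Borel rank go back to Skurczy\'nski~\cite{sku93}. See also~\cite{lot18} for a semantic hierarchy within the one-variable fragment.

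\section{Syntax and semantics}

We work with the language of~\cite{ms12}. \emph{Operator forms} are generated by
\[
A ::= p \ |\ \overline{p} \ |\ X \ |\ A \land A \ |\ A \lor A \ |\ \Box A \ |\ \Diamond A \ |\ \mu X.A \ |\ \nu X.A ,
\]
where $p$ ranges over atomic propositions and $X$ is the only variable. \emph{Formulae} are the operator forms in which $X$ is not free, and $A(B)$ denotes substitution of $B$ for the free occurrences of $X$. Negation is defined by the usual dualities together with $\lnot X := X$. By $\lnot A(B)$ we mean $\lnot(A(B))$, which equals $(\lnot A)(\lnot B)$. We set $\top := p \lor \overline p$ and $\bot := \lnot\top$. For a formula $D$ we write
\[
\ev D := \mu X.(D \lor \Diamond X) \qquad\text{and}\qquad \alw D := \nu X.(D \land \Box X).
\]

\begin{definition}
The \emph{level} $\lev(A)$ is the largest number of nested fixed point operators in $A$. The set of formulae of level at most $k$ is denoted by $\lang_k$. The \emph{parameters} of $A$ are the literals and fixed points that occur in $A$ outside the scope of any fixed point operator.
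\end{definition}

Since there is only one variable, every fixed point is a formula, and $A$ is built from $X$ and its parameters by $\land,\lor,\Box,\Diamond$. In particular $\lev(A(B)) \leq \max(\lev(A),\lev(B))$, and unfolding a fixed point creates no new fixed point subformulae.

Formulae are interpreted in Kripke models as usual. A model is \emph{linear} if its states are the natural numbers and $x+1$ is the only successor of $x$. When we deal with linear models, we identify $\Box$ and $\Diamond$ syntactically and write $\nxt$ for both. Thus $\lnot\nxt A = \nxt\lnot A$.

\section{Systems $\sys$ and $\lin$}

A sequent is a finite set of formulae, read as a disjunction. Its level is the largest level of its members. System $\sys$ is shown in Figure~\ref{fig:sys}. As $\indrule$ leaves no room for a context, we have added $\wkrule$ to the rules listed in~\cite{ms12}. In an instance of $\cutrule$ we call both $A$ and $\lnot A$ cut formulae, and their level is the level of the cut.

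\begin{figure}[h]
\centering
\fbox{\parbox{.9\linewidth}{
\[
\Gamma,p,\overline p
\qquad\qquad
\Gamma,\mu X.A,\lnot\mu X.A
\qquad\qquad
\proofrule{\Gamma}{\Gamma,\Sigma}{(\wkrule)}
\]
\[
\proofrule{\Gamma,A,B}{\Gamma,A\lor B}{(\lor)}
\qquad\qquad
\proofrule{\Gamma,A\qquad\Gamma,B}{\Gamma,A\land B}{(\land)}
\qquad\qquad
\proofrule{\Gamma,A}{\Diamond\Gamma,\Box A,\Sigma}{(\Box)}
\]
\[
\proofrule{\Gamma,A(\mu X.A)}{\Gamma,\mu X.A}{(\clorule)}
\qquad\qquad
\proofrule{\lnot A(B),B}{\lnot\mu X.A,B}{(\indrule)}
\qquad\qquad
\proofrule{\Gamma,A\qquad\Gamma,\lnot A}{\Gamma}{(\cutrule)}
\]
}}
\caption{System $\sys$}
\label{fig:sys}
\end{figure}

System $\lin$ results from reading both modalities as $\nxt$, and $\lin_k$ is $\lin$ with all formulae restricted to $\lang_k$. System $\sys$ is sound for Kripke models and $\lin$ is sound for linear models. In both systems, induction on a formula $C$ gives a cut-free proof of $\lnot C,C$ within $\lang_{\lev(C)}$.

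To avoid writing out derivations, we reason in the canonical interpretations of $\lin_k$. Fix $k$. A set $U \subseteq \lang_k$ is \emph{consistent} if $\lin_k$ proves no sequent that consists of negations of members of $U$. We put $U^+ := \{C \mid \nxt C \in U\}$.

\begin{definition}
The \emph{run} of a maximal consistent set $U \subseteq \lang_k$ interprets each $C \in \lang_k$ by the set $\{x \in \nat \mid \nxt^x C \in U\}$.
\end{definition}

Within a run we identify a formula with the set that interprets it. By soundness, the truth sets of a linear model form a run. In other runs, $\mu X.A$ need not be the least fixed point among all sets.

\begin{lemma}\label{l:run}
The following hold for formulae of $\lang_k$.
\begin{enumerate}
\item In every run, $\lnot$, $\land$, $\lor$, and $\nxt$ have their usual meaning.
\item $\lin_k \vdash \Gamma$ if and only if the members of\/ $\Gamma$ cover $\nat$ in every run.
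\item If $A(B) \subseteq B$ in every run, then $\mu X.A \subseteq B$ in every run.
\item In every run, $\mu X.A = A(\mu X.A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the usual Lindenbaum argument, every consistent set extends to a maximal one, and maximal consistent sets respect $\lnot,\land,\lor$. If $U$ is maximal consistent, then so is $U^+$, by the modal rule and $\lnot\nxt C = \nxt\lnot C$. This gives the first two claims. The third follows from the second and $\indrule$. Finally, $\clorule$ gives $A(\mu X.A) \subseteq \mu X.A$. Hence $A(A(\mu X.A)) \subseteq A(\mu X.A)$ by monotonicity, and the third claim gives $\mu X.A \subseteq A(\mu X.A)$.
\end{proof}

We will specify formulae by \emph{local conditions}. A local condition on a position $x$ is a fixed Boolean function of finitely many statements $x+j \in D$ and $x+j \in Z$, where $j \geq 0$, the $D$ are formulae, and $Z$ is a set variable. If it is monotone in $Z$, then its disjunctive normal form gives an operator form $A$, built from $\nxt^jD$, $\nxt^j\lnot D$, and $\nxt^jX$, whose level is at most the largest level of the $D$. If $Z$ does not occur, we get a formula. Conversely, every operator form $A$ is a monotone local condition in its parameters. So in a run, $A(Z)$ is defined for every set $Z \subseteq \nat$.

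\section{Clocks}

In this section and the next, we fix formulae $D_1,\ldots,D_n$ of level at most $\ell$, where $n \geq 1$ and $\ell < k$. In a run, the \emph{letter} $a(x) \in \{0,1\}^n$ lists their truth values at $x$. We also fix a number $m \geq 2$. Our aim is to divide a run into blocks of length between $m$ and $2m$, except on a periodic tail. All intervals are intervals of natural numbers.

\begin{lemma}[Markers]\label{l:marker}
There are a formula $N \in \lang_\ell$ and a number $c$ such that in every run:
\begin{enumerate}
\item distinct elements of $N$ are at least $m$ apart;
\item if $N$ has no element $\geq x$, then the letters from position $x+c$ on have a period less than $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w(x)$ be the window $a(x)\ldots a(x+2m-1)$. It consists of $J := 2mn$ bits. Let $N_0$ be the set of those $x$ for which $w(x)$, as a word of letters, has no period less than $m$. If $x<y<x+m$ and $w(x)=w(y)$, then $w(x)$ has period $y-x$. So distinct elements of $N_0$ at distance less than $m$ have different windows.

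For $j=1,\ldots,J$, obtain $N_j$ from $N_{j-1}$ by deleting each $x$ such that bit $j$ of $w(x)$ is $1$ and bit $j$ of $w(y)$ is $0$ for some $y \in N_{j-1}$ with $|x-y|<m$. Two elements of $N_0$ at distance less than $m$ differ in some bit, so they do not both belong to $N_J$. The witness $y$ of a deletion at step $j$ belongs to $N_j$. So every element of $N_0$ is within distance $Jm$ of $N_J$.

By induction on $j$, for $y \geq jm$ the statement $y \in N_j$ is a fixed function of the letters in $[y-jm,\,y+jm+2m)$. Hence $x+Jm \in N_J$ is a local condition on $x$. Let $N$ be the corresponding formula and let $c := 2Jm$. The first claim is clear.

If $N$ has no element $\geq x$, then $N_0$ has no element $\geq x+c$. So all windows from $x+c$ on have a period less than $m$. Suppose that $w(y)$ has period $\pi<m$ and $w(y+1)$ has period $\pi'<m$. For $z := y+2m$ we get
\[
a(z) = a(z-\pi') = a(z-\pi'-\pi) = a(z-\pi).
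\]
Thus $w(y+1)$ has period $\pi$ too, and the second claim follows by induction.
\end{proof}

We fill the long gaps between markers by counting backwards in steps of $m$. For $Z \subseteq \nat$ put
\[
Z^\flat := \{\, y \mid y+m \in N, \text{ or } N \cap (y,y+2m) = \emptyset \text{ and } y+m \in Z \,\}.
\]
This is a monotone local condition, and it does not depend on whether $0 \in Z$. The \emph{clock} is the formula $T := \mu X.X^\flat$ of $\lang_{\ell+1}$. By Lemma~\ref{l:run} we have $T = T^\flat$ in every run.

\begin{lemma}\label{l:clock}
In every run:
\begin{enumerate}
\item distinct elements of $T$ are at least $m$ apart;
\item if $z \in T$ and $z \geq 2m$, then $T$ meets $(z-2m,\,z-m]$;
\item if $T$ has no element $\geq x$, then the letters from position $x+m+c$ on have a period less than $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $B$ be the formula for the local condition $T \cap (y,y+m) = \emptyset$. By Lemma~\ref{l:run}(3) it suffices to show $B^\flat \subseteq B$. Let $y \in B^\flat$ and suppose that $y' \in T \cap (y,y+m)$. We use $y' \in T^\flat$.

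If $y+m \in N$, then $N$ meets $(y',y'+2m)$. So $y'+m \in N$, contrary to Lemma~\ref{l:marker}(1). Otherwise $N$ misses $(y,y+2m)$ and $y+m \in B$. Then $y'+m \notin N$. So $y'+m \in T$, contrary to $y+m \in B$.

2. If $N$ misses $(z-m,z+m)$, then $z-m \in T$. Otherwise take $u \in N$ in this interval. Since $z \in T^\flat$, either $z+m \in N$ or $N$ misses $(z,z+2m)$. In both cases $u \leq z$, and $u-m \in T$ is as required.

3. If $y+m \in N$, then $y \in T$. So $N$ has no element $\geq x+m$, and Lemma~\ref{l:marker}(2) applies.
\end{proof}

\section{Simultaneous induction}

A \emph{system} consists of a monotone map $f_a$ on the subsets of $\{1,\ldots,r\}$ for each letter $a$. A \emph{labelling} $V$ assigns a subset $V(x)$ of $\{1,\ldots,r\}$ to each position $x$. Labellings are compared pointwise. We call $V$ \emph{closed} in a run if
\[
f_{a(x)}(V(x+1)) \subseteq V(x) \quad\text{for all } x.
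\]
A tuple $B=(B_1,\ldots,B_r)$ of formulae gives the labelling $B(x) := \{i \mid x \in B_i\}$. For $x \leq y$ we write $f_{x,y} := f_{a(x)} \circ \cdots \circ f_{a(y-1)}$. Note that $f_{x,y}(\emptyset)$ increases with $y$.

\begin{theorem}\label{th:sim}
For every system there is a tuple $S$ of formulae of $\lang_{\ell+1}$ with the following properties.
\begin{enumerate}
\item In every run, $S(x) = f_{a(x)}(S(x+1))$ for all $x$.
\item If a tuple $B$ of formulae of $\lang_k$ is closed in every run, then $S \subseteq B$ in every run.
\item In every linear model, $S$ is the least closed labelling.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the clock $T$ for $m := 2r+3$ and put $h := 1+2m+c+rm$. At a tick $z$ we write a head, consisting of $z-1$ and $z$, and we write the components to the left of it at every second position. For sets $Y,Z \subseteq \nat$ and a labelling $V$ define
\begin{align*}
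\enc(Y,V) &:= \nat \cap \bigcup_{z \in Y} \bigl( \{z-1,z\} \cup \{z-1-2i \mid i \in V(z)\} \bigr),\\
\hd(Z) &:= \{ z \geq 1 \mid z-1 \in Z \text{ and } z \in Z \},\\
\dat(Z,z) &:= \{ i \mid 1 \leq i \leq r \text{ and } z-1-2i \in Z \},\\
\dec(Z)(x) &:= f_{x,x+h}(\emptyset) \ \cup \bigcup_{z \in \hd(Z) \cap [x+m,\,x+3m)} f_{x,z}(\dat(Z,z)),\\
A(Z) &:= \enc\bigl(\hd(Z)^\flat,\ \dec(Z)\bigr).
\end{align*}
The statements $x \in \hd(Z)^\flat$, $i \in \dec(Z)(x)$, and $x \in A(Z)$ inspect only a bounded interval of positions $\geq x$, in a way that does not depend on $x$. So they are local conditions, and they are monotone in $Z$. They do not mention $T$. Hence $A$ is an operator form of level at most $\ell$. We set
\[
E := \mu X.A \qquad\text{and}\qquad S := \dec(E).
\]

\emph{Decoding.} Let $Z = \enc(T,V)$. The positions written for $z \in T$ lie in $[z-m+2,\,z]$. By Lemma~\ref{l:clock}(1), any two of these intervals are separated by at least one position. Within one of them, $z-1$ and $z$ are the only adjacent positions that are written. So $\hd(Z) = T \setminus \{0\}$, and $\dat(Z,z) = V(z)$ for all $z \in T$ with $z \geq m$. Since $T^\flat = T$, we obtain
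\begin{equation}\label{eq:code}
\dec(\enc(T,V)) = \widehat V \qquad\text{and}\qquad A(\enc(T,V)) = \enc(T,\widehat V),
\end{equation}
where
\[
\widehat V(x) := f_{x,x+h}(\emptyset) \ \cup \bigcup_{z \in T \cap [x+m,\,x+3m)} f_{x,z}(V(z)).
\]
If $V$ is closed, then $\widehat V \subseteq V$.

\emph{Induction.} Let $B$ be as in the second claim. The set $\enc(T,B)$ is given by a formula of $\lang_k$, and \eqref{eq:code} yields $A(\enc(T,B)) \subseteq \enc(T,B)$ in every run. By Lemma~\ref{l:run}(3),
\begin{equation}\label{eq:upper}
E \subseteq \enc(T,B).
\end{equation}
Applying $\dec$ gives $S \subseteq \widehat B \subseteq B$, which is the second claim. In a linear model, $E$ is contained in every set $Z$ with $A(Z) \subseteq Z$. There the same argument gives $S \subseteq V$ for every closed labelling $V$. So the third claim will follow from the first.

\emph{Synchronization.} Let $Y$ be the formula for $\hd(E)^\flat$. We show that $Y=T$ in every run. Taking $B = (\top,\ldots,\top)$ in \eqref{eq:upper} gives $\hd(E) \subseteq T$, whence $Y \subseteq T^\flat = T$. On the other hand, $E = A(E) = \enc(Y,S)$. Thus $Y \setminus \{0\} \subseteq \hd(E)$, and so $Y^\flat \subseteq Y$. Lemma~\ref{l:run}(3) gives $T \subseteq Y$. We conclude that $E = \enc(T,S)$, and by \eqref{eq:code},
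\begin{equation}\label{eq:hat}
S = \widehat S .
\end{equation}

\emph{Closure.} We use \eqref{eq:hat} to show $f_{a(x)}(S(x+1)) \subseteq S(x)$. There are two cases.
\begin{enumerate}
\item[(a)] $T$ has no element $\geq x+1+m$. Then $S(x+1) = f_{x+1,x+1+h}(\emptyset)$. By Lemma~\ref{l:clock}(3), the letters have a period $\pi<m$ from position $t := x+1+2m+c$ on. The iteration of $f_{t,t+\pi}$ on $\emptyset$ is stationary after $r$ steps. So $f_{t,y}(\emptyset)$ is constant for $y \geq t+rm = x+h$. Therefore
\[
f_{a(x)}(S(x+1)) = f_{x,x+1+h}(\emptyset) = f_{x,x+h}(\emptyset) \subseteq S(x).
\]
\item[(b)] There is a least $z \in T$ with $z \geq x+1+m$. By Lemma~\ref{l:clock}(2) we have $z < x+3m$. We claim that every term of the union $\widehat S(x+1)$ is contained in $f_{x+1,z}(S(z))$. For the first term,
\[
f_{x+1,x+1+h}(\emptyset) \subseteq f_{x+1,z}(f_{z,z+h}(\emptyset)) \subseteq f_{x+1,z}(S(z)).
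\]
Any other term belongs to $z$ or to some $z' \in T$ with $z<z'<x+1+3m$. In the latter case $z' \in [z+m,\,z+3m)$, so $f_{z,z'}(S(z')) \subseteq S(z)$ by \eqref{eq:hat}. This proves the claim. Hence
\[
f_{a(x)}(S(x+1)) \subseteq f_{x,z}(S(z)) \subseteq \widehat S(x) = S(x).
\]
\end{enumerate}
So $S$ is closed in every run. By monotonicity, the labelling $x \mapsto f_{a(x)}(S(x+1))$ is closed as well. It is given by formulae of $\lang_k$, so it contains $S$ by the second claim. This proves the first claim.
\end{proof}

\section{Completeness}

Let $C = \mu X.A$ be a formula of $\lang_k$. Choose $d \geq 1$ such that each parameter and each free $X$ lies under at most $d$ modalities in $A$. We let the letter $a(x)$ list the truth values of $\top$ and of the formulae $\nxt^jP$, where $P$ is a parameter of $A$ and $j \leq d$. These formulae have level less than $k$. There are monotone Boolean functions $\alpha_a$ such that
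\[
x \in A(Z) \quad\Longleftrightarrow\quad \alpha_{a(x)}\bigl(Z(x),Z(x+1),\ldots,Z(x+d)\bigr) = 1,
\]
where $Z(y)$ is the truth value of $y \in Z$. Order $Q := \{0,1\}^d$ componentwise, write $\mathbf 0$ for its least element, and define monotone maps $g_a : Q \to Q$ by
\[
g_a(s_0,\ldots,s_{d-1}) := \bigl(\alpha_a(0,s_0,\ldots,s_{d-1}),\ s_0,\ldots,s_{d-2}\bigr).
\]
We apply Theorem~\ref{th:sim} to the system $f_a(H) := \{\mathbf 0\} \cup g_a[H]$ on the subsets of $Q$. This gives a tuple $R=(R_s)_{s \in Q}$ of formulae of $\lang_k$ such that in every run
\begin{equation}\label{eq:R}
R(x) = \{\mathbf 0\} \cup g_{a(x)}[R(x+1)].
\end{equation}

\begin{lemma}\label{l:chain}
In every run, each set $R(x)$ has a greatest element $\tau(x)$, and $\tau(x) = g_{a(x)}(\tau(x+1))$. If $x \in C$, then the first component $\tau(x)_0$ is $1$.
\end{lemma}
\begin{proof}
Let $B(x)$ be the set of those $s \in Q$ that are comparable with all elements of $R(x)$. This labelling is given by formulae of $\lang_k$. It is closed by \eqref{eq:R} and the monotonicity of the $g_a$. Theorem~\ref{th:sim}(2) gives $R \subseteq B$. So $R(x)$ is a nonempty chain, and the equation for $\tau$ follows from \eqref{eq:R}.

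Let $Y$ be the formula for the condition $\tau(x)_0 = 1$. The equation for $\tau$ shows that $\tau(x)_j = Y(x+j)$ for $j<d$, and that
\[
Y(x) = \alpha_{a(x)}\bigl(0,Y(x+1),\ldots,Y(x+d)\bigr).
\]
Thus $x \notin Y$ implies $x \notin A(Y)$. By Lemma~\ref{l:run}(3) we get $C \subseteq Y$.
\end{proof}

\begin{theorem}\label{th:compl}
If a sequent\/ $\Gamma$ of level at most $k$ is valid in all linear models, then $\lin_k \vdash \Gamma$.
\end{theorem}
\begin{proof}
Assume that $\Gamma$ is not provable in $\lin_k$. Let $\mathcal F$ be the set of least fixed points $C$ such that $C$ or $\lnot C$ is a subformula of a member of $\Gamma$. Each $C \in \mathcal F$ has its own $a$, $g$, $R$, and $\tau$ as above, and we suppress the index $C$. Take the subformulae of $\Gamma$ in which $X$ is not free and, for each $C \in \mathcal F$, the formulae $R_s$ and the formulae that make up the letters. Close this set under negation, under immediate subformulae of $\land$, $\lor$, $\nxt$, and under unfolding of fixed points. The result is a finite set $\Phi \subseteq \lang_k$.

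A \emph{type} is a set $U \cap \Phi$ with $U$ maximal consistent. We write $t \to t'$ if $t = U \cap \Phi$ and $t' = U^+ \cap \Phi$ for some such $U$. Every type has a successor. For each $C \in \mathcal F$, a type $t$ determines a letter $a(t)$ and an element $\tau(t)$ of $Q$. By Lemma~\ref{l:chain},
\begin{equation}\label{eq:types}
t \to t' \ \text{ implies } \ \tau(t) = g_{a(t)}(\tau(t')), \qquad\text{and}\qquad C \in t \ \text{ implies } \ \tau(t)_0 = 1 .
\end{equation}

The \emph{value} of a path $t_0 \to \cdots \to t_j$, with $j \geq 0$, is $g_{a(t_0)} \circ \cdots \circ g_{a(t_{j-1})}(\mathbf 0)$. Let $W(t)$ be the set of values of paths that start in $t$. The labelling that assigns $W(t)$ to each position of type $t$ is given by formulae of $\lang_k$, and it is closed in every run. By Theorem~\ref{th:sim}(2) it contains $R$. Hence $\tau(t) \in W(t)$ for every type $t$.

Start with a type $t_0$ that is disjoint from $\Gamma$. Go through the members of $\mathcal F$ cyclically. For the current member, extend the path from its last type $t$ by a path of value $\tau(t)$, and then by one further step. If $\mathcal F$ is empty, extend it arbitrarily. We obtain an infinite path $t_0 \to t_1 \to \cdots$. By \eqref{eq:types}, for each $C \in \mathcal F$ and each $x$ there is a $z \geq x$ with
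\begin{equation}\label{eq:fair}
\tau(t_x) = g_{a(t_x)} \circ \cdots \circ g_{a(t_{z-1})}(\mathbf 0).
\end{equation}

Consider the linear model in which $p$ holds at $x$ if and only if $p \in t_x$. We show by induction on length that a subformula of $\Gamma$ in which $X$ is not free holds at $x$ if and only if it belongs to $t_x$. This statement is invariant under negation, and the cases of literals, $\land$, $\lor$, and $\nxt$ are immediate. So let $C = \mu X.A$ be in $\mathcal F$. By the induction hypothesis for the parameters of $A$, the letter of the model at $x$ is $a(t_x)$.

Put $Z := \{x \mid C \in t_x\}$. By the closure properties of $\Phi$, we have $x \in A(Z)$ if and only if $A(C) \in t_x$. So $A(Z)=Z$ by Lemma~\ref{l:run}(4), and $Z$ contains every position at which $C$ holds. Conversely, let $\sigma(x) \in Q$ list the truth values of $C$ at $x,\ldots,x+d-1$. Then $\sigma(x) \geq g_{a(t_x)}(\sigma(x+1))$ for all $x$. So $\sigma(x) \geq \tau(t_x)$ by \eqref{eq:fair}. By \eqref{eq:types}, $C$ holds at every $x \in Z$.

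It follows that all members of $\Gamma$ fail at position $0$.
\end{proof}

\section{Cut reduction}

Theorem~\ref{th:compl} bounds the level of cuts by the level of the endsequent. To obtain a constant bound we need an auxiliary normal form. We use the theorems of B\"uchi~\cite{bue62} and McNaughton~\cite{mcn66}: every set of infinite words that is definable in monadic second order logic is accepted by a deterministic finite automaton whose acceptance depends only on the set of states visited infinitely often.

\begin{lemma}\label{l:two}
Every formula $C$ is equivalent, in linear models, to a formula $C^*$ of $\lang_2$.
\end{lemma}
\begin{proof}
The words that satisfy $C$ at position $0$ are definable in monadic second order logic. Take an automaton for them, with transition function $\delta$, and fix one of its states $e$. We apply Theorem~\ref{th:sim}(3) twice, to systems on the subsets of the set of states.

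First let the letters list the atomic propositions of $C$, and put $f_a(H) := \{e\} \cup \{s \mid \delta(s,a) \in H\}$. We get formulae $S_s \in \lang_1$ which say that the automaton, started in state $s$ at the current position, visits $e$ at least once. Next let the letters also list the $S_s$, and put
\[
f_a(H) := \{s \mid S_s \text{ is false in } a\} \cup \{s \mid \delta(s,a) \in H\},
\]
where $\delta$ ignores the new entries. We get formulae of $\lang_2$ which say that the automaton, started in $s$, visits $e$ only finitely often. Acceptance is a Boolean combination $C^*$ of such formulae for the various $e$. Since suffixes of linear models are linear models, $C$ and $C^*$ agree at all positions.
\end{proof}

\begin{theorem}[Cut reduction]\label{th:three}
If a sequent\/ $\Gamma$ of level at most $k$ is valid in all linear models, then it has a proof in $\lin_k$ whose cuts have level at most $3$.
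\end{theorem}
\begin{proof}
By Theorem~\ref{th:compl} we may assume $k \geq 3$. Call a sequent \emph{good} if it has a proof in $\lin_k$ with cuts of level at most $3$. By Theorem~\ref{th:compl} again, every valid sequent of level at most $3$ is good. For an operator form $A$, let $A^-$ result from replacing each parameter $P$ that is a fixed point by $P^*$. Then $A^-$ is equivalent to $A$ and has level at most $2$.

We show by induction on length that $\lnot C^*,C$ is good for every fixed point $C \in \lang_k$. Let $C$ be $\mu X.A$ or $\nu X.A$. For every $B \in \lang_k$ the sequent
\begin{equation}\label{eq:mono}
\lnot A^-(B),\ A(B)
\end{equation}
is good. Indeed, it follows by $\wkrule$, $\land$, $\lor$, and the modal rule from axioms, from $\lnot B,B$, and from the sequents $\lnot P^*,P$ given by the induction hypothesis.
\begin{enumerate}
\item Let $C = \nu X.A$. The sequent $\lnot C^*,A^-(C^*)$ is valid and has level at most $2$, so it is good. A cut with \eqref{eq:mono} for $B=C^*$ gives $A(C^*),\lnot C^*$. This is the premise of an instance of $\indrule$, for the operator form $\lnot A$ and the formula $\lnot C^*$. Its conclusion is $C,\lnot C^*$.
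\item Let $C = \mu X.A$. From \eqref{eq:mono} for $B=C$ we get $\lnot A^-(C),C$ by $\clorule$, and then $\lnot\mu X.A^-,C$ by $\indrule$. The sequent $\lnot C^*,\mu X.A^-$ is valid and has level at most $3$, so it is good. A cut on $\mu X.A^-$ gives $\lnot C^*,C$.
\end{enumerate}
As for \eqref{eq:mono}, it follows that $\lnot D^-,D$ is good for every $D \in \Gamma$. The sequent $\{D^- \mid D \in \Gamma\}$ is valid and has level at most $2$, so it is good. Cuts on its members yield $\Gamma$.
\end{proof}

\section{Lower bounds}

We treat $\sys$ and $\lin$ together. A model is a Kripke model in the first case and a linear model in the second. We write $\ev_0 D := \bot$ and $\ev_{j+1}D := D \lor \Diamond \ev_j D$. Thus $\ev_j D$ says that $D$ can be reached in fewer than $j$ steps.

\begin{lemma}[Boundedness]\label{l:bound}
Consider a proof of $\Delta,\ev D$ such that neither $\ev D$ nor $\lnot\ev D$ is a subformula of a cut formula or of a member of $\Delta$. Then there are a number $n$ and a finite set $\mathcal C$ of least fixed points such that:
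\begin{enumerate}
\item for each $C \in \mathcal C$, the formula $\lnot C$ is a subformula of $D$, of a member of $\Delta$, or of a cut formula;
\item each $C \in \mathcal C$ implies $\ev D$ in all models;
\item if all members of $\mathcal C$ fail at all states of a model, then $\Delta,\ev_n D$ holds at all its states.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{trunk} of the proof is what remains after deleting everything above the conclusions of $\indrule$. Let $n$ be its height and let $\Psi := \{\ev D,\ D \lor \Diamond\ev D,\ \Diamond\ev D\}$. Call a formula \emph{plain} if each of its fixed point subformulae is a subformula of $D$, of a member of $\Delta$, or of a cut formula. Going upwards from the endsequent, we see that every formula in the trunk is plain or belongs to $\Psi$. The members of $\Psi$ are not plain, and $\lnot\ev D$ does not occur in the trunk.

Let $\mathcal C$ consist of the least fixed points $C$ such that $\lnot C,B$ is the conclusion of an instance of $\indrule$ in the trunk for some $B \in \Psi$. Then $\lnot C$ is plain, which gives the first claim. The second follows from soundness, since every member of $\Psi$ implies $\ev D$.

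For a sequent $\Sigma$ of the trunk, let $\Sigma^j$ result from replacing $\ev D$ by $\ev_j D$ in the members of $\Psi$. Note that $\Sigma^j$ implies $\Sigma^{j+1}$. Take a model as in the third claim. We show by induction that $\Sigma^j$ holds at all states if the part of the trunk above $\Sigma$ has height at most $j$. The principal formulae of an axiom are plain. A conclusion of $\indrule$ either consists of plain formulae and is valid, or contains the negation of a member of $\mathcal C$. For $\clorule$ with principal formula $\ev D$ we use $D \lor \Diamond\ev_j D = \ev_{j+1}D$. Every other inference remains an instance of the same rule under the replacement, and these rules preserve truth at all states of a model.
\end{proof}

A \emph{family} is given by a countable, finitely branching model and a set $I$ of its states. For $P \subseteq I$, its member $\mathcal M_P$ is obtained by changing the valuation of the proposition $p$ on $I$ so that it holds there exactly on $P$. We give the set of all $P$ the product topology and write $\boldsymbol\Sigma^0_j$ and $\boldsymbol\Pi^0_j$ for the Borel classes~\cite{kec95}.

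\begin{lemma}\label{l:borel}
Let $u$ be a state of a family and let $C$ be a least fixed point of level at most $j$. Then the set of those $P$ for which $C$ holds at $u$ in $\mathcal M_P$ belongs to $\boldsymbol\Sigma^0_j$.
\end{lemma}
\begin{proof}
We use induction on $j \geq 1$. Let $C = \mu X.A$. By finite branching, $C$ is the union of the approximations $A^i(\bot)$, and the truth of $A^i(\bot)$ at $u$ is a Boolean function of the truth of parameters at finitely many states. A literal gives a clopen set. By the induction hypothesis, any other parameter gives a set in $\boldsymbol\Sigma^0_{j-1} \cup \boldsymbol\Pi^0_{j-1}$. A countable union of finite Boolean combinations of such sets is in $\boldsymbol\Sigma^0_j$.
\end{proof}

\begin{theorem}\label{th:lower}
For every $k \geq 0$ there is a sequent of level $k+1$ that has a proof in $\sys$ with a single cut, of level $k+1$, but no proof in $\sys$ with cuts of level at most $k$. For $k \leq 2$ the same holds for $\lin$.
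\end{theorem}
\begin{proof}
All our sequents have the form
\begin{equation}\label{eq:seq}
\lnot H,\ \lnot\ev q,\ \ev(D \land q),
\end{equation}
where $H = \alw H'$ for some formula $H'$. For $k=0$ we take $H := \alw p$ and $D := p$. For $k \geq 1$ we take $D := H$, where $H$ has level $k$ and is chosen below. In both cases $\lnot H,D$ has a cut-free proof.

\emph{Provability.} Write $K := \ev(D \land q)$ and $B := \lnot H \lor K$. The sequent $\lnot B,\lnot H,K$ has a cut-free proof. The modal rule gives $\Box\lnot B,\Diamond\lnot H,\Diamond K$. Since $\lnot H = \ev\lnot H'$, the rules $\wkrule$, $\lor$, and $\clorule$ give $\Box\lnot B,\lnot H,K$. In the same way we get $\overline q,\lnot H,K$ from $\overline q,\lnot H,D \land q$. Together these yield $\overline q \land \Box\lnot B,\,B$, and $\indrule$ gives $\lnot\ev q,B$. A cut on $B$ with $\lnot B,\lnot H,K$ gives \eqref{eq:seq}.

\emph{Unprovability.} Suppose that \eqref{eq:seq} has a proof with cuts of level at most $k$. Lemma~\ref{l:bound} applies to $K$ and $\Delta = \{\lnot H,\lnot\ev q\}$, and gives $n$ and $\mathcal C$.

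For $k=0$, the first claim of the lemma gives $\mathcal C \subseteq \{\ev q\}$. Since $\ev q$ does not imply $\ev(p \land q)$, the set $\mathcal C$ is empty. So $\Delta,\ev_n(p \land q)$ is valid. But it fails at position $0$ of the linear model in which $p$ holds everywhere and $q$ holds only at $n$.

For $k \geq 1$, we will choose $H$ so that for every $n$ there is a family with states $u$ and $v$ such that:
\begin{enumerate}
\item[(i)] $q$ holds only at $v$, and the shortest path from $u$ to $v$ has length $n$;
\item[(ii)] in each $\mathcal M_P$, the formula $H$ has the same truth value at $u$ and at $v$;
\item[(iii)] the set $\Theta$ of those $P$ for which $H$ holds at $v$ is not in $\boldsymbol\Sigma^0_k$.
\end{enumerate}
Let $\Xi$ be the set of those $P$ for which some member of $\mathcal C$ holds at some state of $\mathcal M_P$. The members of $\mathcal C$ have level at most $k$, so $\Xi$ is in $\boldsymbol\Sigma^0_k$ by Lemma~\ref{l:borel}. They imply $\ev(H \land q)$, so $\Xi \subseteq \Theta$ by (i). By (iii) there is a $P \in \Theta \setminus \Xi$. In $\mathcal M_P$ the formulae $H$ and $\ev q$ hold at $u$, while $\ev_n(H \land q)$ fails there. This contradicts Lemma~\ref{l:bound}(3). It remains to choose $H$ and the families.

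\emph{The system $\lin$.} Take $u=0$, $v=n$, and $I = \{x \mid x \geq n\}$. Let $p$ hold below $n$ and let $q$ hold only at $n$. For $k=1$ let $H := \alw p$. Then $\Theta = \{I\}$, which is not open. For $k=2$ let $H := \alw\ev p$. Then $\Theta$ consists of the infinite subsets of $I$, and by the Baire category theorem this set is not in $\boldsymbol\Sigma^0_2$.

\emph{The system $\sys$.} Take new propositions $e_0,e_1,\ldots$ and define
\[
H_0 := p, \qquad H_{j+1} := \alw(\overline{e_j} \lor \lnot H_j), \qquad H := H_k .
\]
Let the tree $\mathcal T_0$ be a single state. Let $\mathcal T_{j+1}$ be an infinite path in which every state has, as one further successor, the root of its own copy of $\mathcal T_j$. Let $v$ be the root of $\mathcal T_k$, and put a path of length $n$ from $u$ to $v$ in front of it. Let $q$ hold only at $v$. For $j<k$, let $e_j$ hold exactly at the roots of the copies of $\mathcal T_j$. Let $I$ consist of the copies of $\mathcal T_0$. Then (i) and (ii) hold.

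The formula $H_{j+1}$ holds at the root of a copy of $\mathcal T_{j+1}$ if and only if $H_j$ fails at the roots of all the attached copies of $\mathcal T_j$. A $\boldsymbol\Pi^0_{j+1}$ subset of Cantor space is a countable intersection of complements of $\boldsymbol\Pi^0_j$ sets, where $\boldsymbol\Pi^0_0$ means clopen. By induction, every $\boldsymbol\Pi^0_k$ subset of Cantor space is therefore a continuous preimage of $\Theta$. Some of these sets are not in $\boldsymbol\Sigma^0_k$, by the strictness of the Borel hierarchy~\cite{kec95}. This proves (iii).
\end{proof}

Theorems~\ref{th:three} and~\ref{th:lower} together give our main result.

\begin{corollary}
Let $k$ be a natural number.
\begin{enumerate}
\item Every sequent of level at most $k$ that is valid in all linear models has a proof in $\lin$ with formulae of level at most $k$ and cuts of level at most $\min(k,3)$. No smaller natural number bounds the level of cuts for all these sequents, even if the other formulae are unrestricted.
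\item In $\sys$, cuts of level at most $k+1$ prove strictly more sequents than cuts of level at most $k$.
\end{enumerate}
\end{corollary}

In the second claim the level of the separating sequent grows with $k$. We leave open whether, in $\sys$, sequents of one fixed level can require cuts of arbitrarily high level.

\end{document}
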